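# On Polling Policies for Graph-Structured Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a graph-structured Markov decision process with weak interactions, an agent can act near-optimally by observing its $m$-hop neighborhood, which may contain exponentially many nodes. We ask how well the agent can do when it reads only $q$ local states per decision but chooses where to look. Suppose that the passive nodes are binary and that their influence matrix has row and column sums at most $\kappa$. For deterministic policies, the minimax sub-optimality gap is $\Theta(q^{-\beta})$, where the explicit exponent $\beta$ tends to zero as the degree grows. For every $\kappa<1$, reading a random set of nodes improves this to $\Theta(q^{-\beta-1/2})$, which is optimal. Thus $o(\varepsilon^{-2})$ reads give accuracy $\varepsilon$ on graphs of any fixed degree. The threshold is sharp: for every $\kappa>1$, no degree-independent exponent is possible. The upper bound extends to teams of agents and to a central authority that controls the whole network.

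## 1. Introduction

Many sequential decision problems take place on a network, as when an infection spreads along contacts. In a graph-structured Markov decision process (MDP), each node carries a local state whose evolution depends on its neighbors. The optimal action generally depends on every local state, and no agent can afford to observe them all.

Faizal, Ozdaglar and Wainwright (2026) isolated this obstacle by placing a single active agent in a passive network. Suppose that the discount factor is $\gamma$ and that their pairwise influence matrix has row sums at most $\kappa<1$. Their Theorem 1 then gives an $m$-hop policy with sub-optimality gap $O((\gamma\kappa)^m)$.

On a graph of maximum degree $\Delta$, however, this policy may read $q\asymp(\Delta-1)^m$ nodes, so the gap decays only as a small power of $q$. For $\gamma=0.95$, $\kappa=0.9$ and $\Delta=10$, accuracy $\varepsilon$ costs order $\varepsilon^{-14}$ observations per decision. In epidemic control, each observation is a test. This suggests measuring information by its amount rather than its radius:

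> How many local states must an agent read in order to act near-optimally, and is a neighborhood the right thing to read?

**Our contributions.** We show that a neighborhood is rate-optimal among deterministic choices, and that a random poll can be polynomially better.

1. For a single active agent in a binary network, Theorem 1 determines the minimax gap of deterministic policies for every $\kappa$, and that of randomized policies for every $\kappa<1$. Randomization gains exactly a factor of order $\sqrt q$. For every $\kappa>1$, this gain is impossible once the degree is large.

2. Theorem 2 gives the general principle. On a weakly coupled network, polling $O(q)$ nodes multiplies the error bound for truncation to $q$ nodes by $O(\sqrt{\log|\mathcal A|/q})$, where $\mathcal A$ is the joint action set. No symmetry, linearity or regularization is assumed.

Ordinary survey sampling does not give these results. The optimal $Q$-function is built from many layers of nonlinear kernels and maximizations, and a single sample must account for all of the agent's future decisions. Our approach uses the influence matrix as a sampling design. From it we build a random MDP whose optimal $Q$-function is close to the true one and depends on only a few coordinates of the state.

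## 2. Related Work

Work on networked MDPs usually truncates to a ball and bounds the error in terms of its radius (Qu et al., 2022; Zhang et al., 2023; Chakraborty et al., 2026). Closest to us is the single-agent analysis of Faizal et al. (2026), whose model and performance criterion we adopt. Our Lemma 1 is a variant of their influence recursion. Bhargav et al. (2024) study the computational hardness of choosing a fixed set of sensors in a factored MDP.

Random subsampling has been used in mean-field control. Anand and Qu (2024) obtain a gap of $\tilde O(q^{-1/2})$ on a star whose leaves are homogeneous and do not interact with each other; see also Anand et al. (2024). Their method uses the fact that the $Q$-function depends on the leaves only through their empirical distribution, which fails in our setting. Sparse sampling (Kearns et al., 2002) economizes on simulator calls, but each call takes the full state as input. The gain from $q^{-\beta}$ to $q^{-\beta-1/2}$ parallels Bakhvalov's (1959) theorem on Monte Carlo integration, where the target is linear.

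Our kernel splitting is adapted from bounding chains (Huber, 2004) and envelope automata (Bušić et al., 2013). The cluster estimate is in the spirit of information percolation (Lubetzky and Sly, 2016). Local samplers (Liu et al., 2025; arXiv:2612.31093) produce part of a sample from one fixed distribution, whereas we need a set of coordinates that serves all control strategies at once. The surrogate MDP is an information relaxation in the sense of Brown et al. (2010). The lower bound for $\kappa>1$ uses secret sharing by random linear codes (Chen et al., 2007).

## 3. Setup

Let $\mathcal G$ be a graph on $[n]$ with maximum degree at most $\Delta\ge3$, and let $\mathbb N_i^m$ be the ball of radius $m$ around node $i$. The local state spaces and the joint action set $\mathcal A$ are finite, and
$$
R(s,a)=\sum_i R_i(s_i,a),\qquad \mathbb P(s'\mid s,a)=\prod_i\mathbb P_i(s_i'\mid s_{\mathbb N_i^1},a).
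$$
This contains the model of Faizal et al. (2026), in which actions also enter locally. The discount factor is $\gamma\in(0,1)$, and the optimal value functions are $Q^*$ and $V^*$. For a function $f$ of the state and possibly the action, let $\delta_j(f)$ be the largest change in $f$ caused by altering $s_j$ alone.

The *influence matrix* has entries
$$
\mathbf C_{ij}:=\max\ d_{\rm TV}\big(\mathbb P_i(\cdot\mid s,a),\mathbb P_i(\cdot\mid\tilde s,a)\big),
$$
where the maximum is over all $a$ and all $s,\tilde s$ that differ only at $j$. It is entrywise at most the matrix of Faizal et al., who also perturb the action.

We allow a possibly empty *core* $\mathcal I\subseteq[n]$ of nodes with unrestricted state spaces and kernels. The other nodes form the *background*, and each has at most $k\ge2$ states. Their submatrix $\mathbf C^\circ$ satisfies
$$
\max\{\|\mathbf C^\circ\|_1,\|\mathbf C^\circ\|_\infty\}\le\kappa. \tag{1}
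$$

A *$q$-read policy* is a stationary policy that, at each step, inspects at most $q$ coordinates of the current state and then acts. It knows the model, and may be adaptive and randomized. A *polling policy* is non-adaptive: it draws a set of nodes and a decision rule before seeing the state.

We write $\operatorname{gap}(\pi):=\|Q^\pi-Q^*\|_\infty$ and $\operatorname{reg}_\pi(s):=V^*(s)-\mathbb E_{a\sim\pi(s)}Q^*(s,a)\ge0$. The Bellman equations give $Q^*-Q^\pi=\mathbb E\sum_{t\ge1}\gamma^t\operatorname{reg}_\pi(s(t))$. Hence, from any initial state-action pair,
$$
\gamma\,\mathbb E[\operatorname{reg}_\pi(s(1))]\ \le\ \operatorname{gap}(\pi)\ \le\ \frac{\gamma}{1-\gamma}\|\operatorname{reg}_\pi\|_\infty. \tag{2}
$$

## 4. Main Results

Section 4.1 gives the minimax rates for one active agent, and Section 4.2 discusses the threshold. Section 4.3 states the general polling bound.

### 4.1. A single active agent

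Fix $\gamma$, $\Delta$, $\kappa>0$ and $A\ge2$. Let $\mathcal M$ be the class of MDPs, of any size, with core $\{1\}$, a binary background satisfying (1), at most $A$ actions, $R_1\in[0,1]$, and $R_j=0$ for $j\ne1$. Define
$$
G_{\rm rand}(q):=\sup_{\mathcal M}\ \inf_{q\text{-read }\pi}\operatorname{gap}(\pi),
$$
and define $G_{\rm det}(q)$ in the same way using deterministic policies. Set
$$
\beta:=\frac{\log\big(1/(\gamma\min\{\kappa,1\})\big)}{\log(\Delta-1)}.
$$

**Theorem 1.** *The following hold for all $q\ge1$, with implied constants depending only on $(\gamma,\Delta,\kappa,A)$.*

*(a) For every $\kappa$, we have $G_{\rm det}(q)\asymp q^{-\beta}$. The rate is attained by $m$-hop policies.*

*(b) For $\kappa<1$, we have $G_{\rm rand}(q)\asymp q^{-\beta-1/2}$. The rate is attained by polling policies.*

*(c) For $\kappa>1$, let $\ell$ be the least integer with $\kappa^\ell>2$. There are $c>0$ and $\Delta_0$, depending only on $\kappa$, such that for all $\Delta\ge\Delta_0$,*
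$$
G_{\rm rand}(q)\ge\frac{\gamma^{\ell+2}}{8}\,q^{-\beta'},\qquad \beta':=\frac{\ell\log(1/\gamma)}{\log(c(\Delta-1))}.
$$

See Section A for the proof.

The lower bound in (a) also holds for policies that read a fixed set and then randomize their action. The gain in (b) therefore comes from randomizing where the agent looks.

**Proof sketch:** The upper bound in (b) follows from Theorem 2 below. In the lower bounds, a signal climbs a tree toward the agent, who must bet on it before it arrives. Averaging kernels suffice for (a) and (b). For (c), some levels of the tree decode a secret-sharing scheme, so that a reader learns nothing without examining a constant fraction of the children. Decoding can weaken the signal by a constant factor, but when $\kappa>1$, a few amplifying levels restore it.

### 4.2. Influence Norms and the Threshold

For $\kappa<1$, accuracy $\varepsilon$ requires order $\varepsilon^{-2/(1+2\beta)}$ reads, and this exponent is below $2$ at every degree. For $\kappa>1$, we have $\beta'/\beta\to\ell$ as $\Delta\to\infty$, so the required exponent grows like $\log\Delta$. For $\kappa>2$ we have $\ell=1$, and the randomized and deterministic exponents are asymptotically equal.

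The spectral radius does not detect this transition. In all our hard instances, $\mathbf C^\circ$ is nilpotent and the full influence matrix has spectral radius at most one. They all satisfy the hypothesis $\gamma\rho(\mathbf C)<1$ of Faizal et al. These instances do use the freedom in the agent's own kernel, since its state records its action.

### 4.3. The general problem

For a set $B\supseteq\mathcal I$, define the *tail influence*
$$
T(B):=\sum_{j\notin B}w_j,\qquad w_j:=\max\{\delta_j(Q^*),\delta_j(R)\}.
$$
Freezing the states outside $B$ and acting greedily for $Q^*$ gives a gap of at most $2\gamma T(B)/(1-\gamma)$. Polling improves this bound.

**Theorem 2.** *Suppose that $\alpha:=(k-1)\kappa<1$. For every $B\supseteq\mathcal I$ and every integer $q\ge\max\{|B|,1\}$, there is a polling policy $\pi$ that reads at most $Kq$ nodes and satisfies*
$$
\operatorname{gap}(\pi)\le\frac{2\gamma}{(1-\gamma)^2}\sqrt{\frac{\log|\mathcal A|}{q}}\;T(B),
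$$
*where*
$$
K:=\frac{(4\Delta+10)\,\Pi}{(1-\alpha)^2},\qquad \Pi:=\prod_{u\ge0}\Big(1+\frac{(\Delta+1)\alpha^u}{1-\alpha}\Big)<\infty.
$$

See Section B for the proof. Two consequences go beyond the single-agent setting.

**Corollary 1.** *Suppose that the core is empty and $(k-1)\kappa<1$.*

*(a) (Central authority.) If $\sum_j\delta_j(R)\le1$, then a poll of at most $Kq$ nodes achieves a gap of at most*
$$
\frac{2\gamma}{(1-\gamma)^2(1-\gamma\kappa)}\sqrt{\frac{\log|\mathcal A|}{q}}.
$$

*(b) (Team.) Suppose that only $p$ nodes have non-zero rewards, each in $[0,1]$, and that $|\mathcal A|\le A^p$. Then a pooled poll of at most $pq$ nodes achieves a gap of $O(p\,q^{-\beta-1/2})$, with a constant independent of $p$ and $n$.*

Part (a) covers a health agency that chooses a global intervention to maximize the average health of a heterogeneous population. The size of its poll does not depend on the size of the population.

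**Proof sketch:** We read the most influential nodes outright. For every other node and every future time, we toss a coin that decides whether its update still uses information from the unread states. The coin biases come from $\mathbf C$, so they do not depend on states or actions. Fixing the coins produces a surrogate MDP. Each coin has little effect on the value, which makes the surrogate accurate. Information from the unread states survives only on subcritical trees, and the surrogate's rewards depend on $O(q)$ of these trees in expectation. The policy reads their roots.

## 5. Numerical Illustration

In the logistic infection model of Faizal et al., let $\lambda_0$ be the persistence parameter and $\lambda_1$ the neighbor coupling. Shifting the argument of the logistic function by $2\lambda$ changes its value by at most $\tanh(\lambda/2)$. Thus (1) holds with $\kappa=\tanh(\lambda_0/2)+\Delta\tanh(\lambda_1/2)$. For their values $\lambda_0=0.6$ and $\lambda_1=0.2$, Theorem 2 applies whenever $\Delta\le7$.

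The table gives the minimax number of reads from Theorem 1 at $\gamma=0.95$ and $\kappa=0.9$.

| Degree $\Delta$ | Deterministic | Randomized |
|---|---|---|
| 3 | $\varepsilon^{-4.4}$ | $\varepsilon^{-1.38}$ |
| 10 | $\varepsilon^{-14.0}$ | $\varepsilon^{-1.75}$ |
| 100 | $\varepsilon^{-29.3}$ | $\varepsilon^{-1.87}$ |

These are asymptotic orders. Our constant satisfies $\log K=O_\alpha(\log^2\Delta)$ and is very large when $\alpha$ is near one.

## 6. Discussion

When observations are counted, near-optimal control of a binary network has a threshold at $\kappa=1$. Below it, the agent needs asymptotically fewer observations than an opinion poll of the same accuracy. Above it, the dynamics can encode their future in a form that small samples do not reveal.

Several cases remain open. We do not know the randomized rate at $\kappa=1$, or its exact exponent for $\kappa>1$. For $k>2$ states, the range $1/(k-1)\le\kappa<1$ is unresolved. We also do not know whether the column-sum condition in (1) is needed. Finally, our results bound observations and not running time, and Corollary 1(b) assumes that the team coordinates freely.

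## A. Proof of Theorem 1

Write $b:=\Delta-1$ and $\bar\kappa:=\min\{\kappa,1\}$, and note that $|\mathbb N_i^m|\le3b^m$.

Both appendices use the bounded differences inequality (McDiarmid, 1989). If $X$ is a function of independent variables, and changing the $i$-th variable changes $X$ by at most $c_i$, then
$$
\log\mathbb E\,e^{\lambda(X-\mathbb EX)}\le\frac{\lambda^2}8\sum_ic_i^2\quad\text{for all }\lambda,\qquad \operatorname{Var}X\le\frac14\sum_ic_i^2. \tag{3}
$$

### A.1. Upper bounds and proof of Corollary 1

For each background node $j$, let $g_j:=\delta_j(R)+\gamma\sum_{i\in\mathcal I}\delta_i(Q^*)\mathbf C_{ij}$.

**Lemma 1.** *Suppose that $\gamma\kappa<1$, and that $B\supseteq\mathcal I$ contains every node at distance less than $m$ from the support of $g$. Then $T(B)\le\|g\|_1(\gamma\kappa)^m/(1-\gamma\kappa)$.*

*Proof.* Take two states that differ only at $j$, and couple their transitions optimally in each coordinate. Since $\delta_i(V^*)\le\delta_i(Q^*)$, the Bellman equation gives
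$$
\delta_j(Q^*)\le\delta_j(R)+\gamma\sum_i\delta_i(Q^*)\mathbf C_{ij}.
$$
The row vector $w$ of background weights therefore satisfies $w\le g+\gamma w\mathbf C^\circ$. Iterating gives $w\le\sum_{t\ge0}g(\gamma\mathbf C^\circ)^t$. The $t$-th term has mass at most $\|g\|_1(\gamma\kappa)^t$, and it is supported in $B$ when $t<m$. ∎

Consider an MDP in $\mathcal M$ with $\kappa<1$. The vector $g$ is supported on the neighbors of node 1, and $\|g\|_1\le\Delta/(1-\gamma)$. Hence $T(\mathbb N_1^m)=O((\gamma\kappa)^m)=O(b^{-m\beta})$.

Freezing the states outside $\mathbb N_1^m$ changes $Q^*$ by at most $T(\mathbb N_1^m)$. The resulting greedy policy reads at most $3b^m$ nodes and has regret at most $2T(\mathbb N_1^m)$. Alternatively, Theorem 2 with parameter $3b^m$ gives a gap of $O(b^{-m(\beta+1/2)})$ using at most $3Kb^m$ reads.

For $\kappa\ge1$, let $Q_{m+1}$ be the optimal $Q$-function for the first $m+1$ rewards. By induction, it depends only on the states in $\mathbb N_1^m$. Since $0\le Q^*-Q_{m+1}\le\gamma^{m+1}/(1-\gamma)$, its greedy policy has regret $O(\gamma^m)=O(b^{-m\beta})$.

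In each case, take the largest $m$ allowed by the budget and use (2) to pass from regret to gap. Bounded values of $q$ are absorbed into the constants. This proves the upper bounds in (a) and (b).

For Corollary 1(a), apply Theorem 2 and Lemma 1 with $B=\emptyset$ and $m=0$. For Corollary 1(b), let $B$ be the union of the $m$-balls around the $p$ rewarded nodes. Then $T(B)=O(pb^{-m\beta})$, and we apply Theorem 2 with parameter $3pb^m$ and $\log|\mathcal A|\le p\log A$.

### A.2. A family of hard instances

Fix $m\ge1$ and $\tau\in[0,1]$, and let $M:=b^m$. Take a complete $b$-ary tree of depth $m$, join its root $o$ to node 1, and attach one extra leaf to each of the $M$ nodes at depth $m$. The background states lie in $\{0,1\}$ and evolve as follows.

- Each extra leaf moves to $0$.
- A node at depth $m$ moves to $1$ with probability $\bar\kappa$ times the state of its leaf.
- A node at depth $u<m$ moves to $1$ with probability $f_u(y)$, where $y\in\{0,1\}^b$ lists the states of its children.

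Each $f_u$ will vanish at zero and change by at most $\kappa/b$ when one bit is flipped. Every node influences only its parent, so (1) holds.

The agent has two actions and five states: *wait*, *choose*, *safe*, *risky*$_0$ and *risky*$_1$. From *wait* it moves to *choose*. There, action $0$ leads to the absorbing state *safe*, and action $1$ leads to *risky*$_{s_o}$. From either risky state it moves to *risky*$_{s_o}$. The reward is $(1-\gamma)\gamma^m\tau$ in *safe*, one in *risky*$_1$, and zero otherwise.

Start with the agent in *wait*, the extra leaves in a configuration $x\in\{0,1\}^M$, and all other nodes at zero. At time 1, the nodes at depth $m$ have independent states $z_j\sim\operatorname{Ber}(\bar\kappa x_j)$, and the rest of the background is zero.

The non-zero states climb one level per step, so the root can equal one only at time $m+1$. Let $p(z)$ be the probability that it does. At time 1, actions $1$ and $0$ have values $\gamma^{m+1}p(z)$ and $\gamma^{m+1}\tau$. If $\hat a$ is the action taken then, inequality (2) gives
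$$
\operatorname{gap}(\pi)\ge\gamma^{m+2}\,\mathbb E\big[(p(z)-\tau)_+-\hat a\,(p(z)-\tau)\big]. \tag{4}
$$
This holds for every $x$, and hence for random $x$.

### A.3. Lower bounds in parts (a) and (b)

Take $f_u(y)=\bar\kappa|y|/b$, where $|y|$ is the number of ones. Then $p(z)=\bar\kappa^m|z|/M$.

**Part (a).** Choose the least $m$ with $M\ge2q$, and set $\tau=\bar\kappa^{m+1}/4$. Let $J$ be the set of nodes that the policy reads at time 1 when $z=0$.

If the policy then plays $1$, the choice $x=0$ makes the expectation in (4) equal to $\tau$. Otherwise, let $x_j=1$ exactly for the depth-$m$ nodes $j\notin J$. The policy sees the same values and still plays $0$. Since $\mathbb Ep(z)\ge2\tau$, the expectation in (4) is again at least $\tau$. Thus $\operatorname{gap}(\pi)\ge\gamma^{m+2}\tau\asymp q^{-\beta}$.

For a fixed set $J$ and a randomized action, one of the two actions has probability at least $1/2$ at $z=0$. The same argument then loses only a factor of two.

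**Part (b).** Let $\sigma^2:=\kappa(1-\kappa)$, and choose the least $m$ with $M\ge64q/\sigma^4$. Take $x=\mathbf 1$ and $\tau=\kappa^{m+1}$. Then $p(z)-\tau=\kappa^mS/M$, where $S:=\sum_j(z_j-\kappa)$.

Hölder's inequality and the bound $\mathbb ES^4\le3M^2$ give
$$
\mathbb ES_+=\tfrac12\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{2(\mathbb ES^4)^{1/2}}\ge\frac{\sigma^3\sqrt M}4.
$$
Let $S'$ be the part of $S$ contributed by the nodes that are read. Given the policy's randomness and observations, the unread terms have mean zero. Moreover, $S'$ is a sum of at most $q$ martingale differences of variance at most $\sigma^2$. Therefore
$$
\mathbb E[\hat aS]=\mathbb E[\hat aS']\le\sigma\sqrt q\le\frac{\sigma^3\sqrt M}{8}.
$$
By (4), we obtain $\operatorname{gap}(\pi)\ge\gamma^{m+2}\kappa^m\sigma^3/(8\sqrt M)\asymp q^{-\beta-1/2}$.

### A.4. Proof of part (c)

For $\eta\in(0,1/4)$, define the non-decreasing functions
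$$
\phi(t):=\min\{1,\kappa(t-\eta)_+\},\qquad \chi(t):=\phi(t)-\eta.
$$
As $\eta\to0$, the iterate $\chi^{\circ(\ell-1)}(\tfrac12-2\eta)$ tends to $\kappa^{\ell-1}/2>1/\kappa$. We can therefore fix $\eta=\eta(\kappa)$ so that
$$
\chi^{\circ\ell}(\tfrac12-2\eta)=1-\eta. \tag{5}
$$

**A code.** Choose $c\in(0,1/2)$ with binary entropy $h_2(c)<\eta^2$, and let $\nu:=\lfloor cb\rfloor$. For large $b$, there is a linear code $W\subseteq\mathbb F_2^b$ with two properties:

1. Every word of $W+\mathbf 1$ is at Hamming distance at least $(\tfrac12-\eta)b$ from $W$.
2. Any $\nu$ coordinates of a uniform word of $W$, or of $W+\mathbf 1$, are jointly uniform.

Indeed, let $W$ be the row space of a uniformly random binary $r\times b$ matrix, with $r=\lceil\eta^2b\rceil$. Some word has weight above $(\tfrac12+\eta)b$ with probability at most $2^re^{-2\eta^2b}$. Some $\nu$ columns are linearly dependent with probability at most $2^{h_2(c)b-r}$. Both bounds tend to zero, and outside these events both properties hold.

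Take $\Delta_0$ large enough that such a code exists, $cb>1$, and $\kappa/(2\sqrt b)\le\eta$.

**The instance.** Let $h$ be the least integer with $(\nu+1)^h>q$, and set $m=\ell h$ and $\tau=1/2$. Call a depth $u<m$ *coding* if $u\equiv-1\pmod\ell$. Put $W_u=W$ at coding depths and $W_u=\{0\}$ elsewhere, and define
$$
f_u(y):=\phi\big(\operatorname{dist}(y,W_u)/b\big).
$$

To generate $x$, give the root a uniform label in $\{0,1\}$. A node at depth $u<m$ with label $\omega$ labels its children by an independent uniform word of $W_u+\omega\mathbf 1$. Let $x$ consist of the labels at depth $m$. Since $\bar\kappa=1$, we have $z=x$.

**The dynamics recover the root label.** Condition on all labels. For a node $v$ at depth $u$, let $p_v$ be the probability that its state is one at time $1+m-u$. We claim that:

- if $v$ has label $0$, then $p_v\le\eta$;
- if $v$ has label $1$ and $\ell$ divides $u$, then $p_v\ge1-\eta$.

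Both statements hold at depth $m$, and we proceed upward. The children of $v$ have independent states $y$ at time $m-u$. With $X:=\operatorname{dist}(y,W_u)/b$, the variance bound in (3) gives
$$
|p_v-\phi(\mathbb EX)|\le\frac{\kappa}{2\sqrt b}\le\eta.
$$

At a coding depth, each child's state differs from its label with probability at most $\eta$. Label $0$ then gives $\mathbb EX\le\eta$, so $p_v\le\eta$. Label $1$ gives $\mathbb EX\ge\tfrac12-2\eta$ by property 1, so $p_v\ge\chi(\tfrac12-2\eta)$.

At any other depth, all children share the label of $v$, and $\mathbb EX$ is the average of their probabilities. For label $0$, the bound $\eta$ is preserved. For label $1$, a lower bound $t$ for the children becomes $\chi(t)$ for $v$. Equation (5) now proves the claim.

**The reads do not reveal it.** Let $v$ be at depth $u$, and let $e$ be the number of coding depths in $\{u,\dots,m-1\}$. Let $F$ be a set of fewer than $(\nu+1)^e$ depth-$m$ nodes in the subtree of $v$. We claim that the law of $x_F$ does not depend on the label of $v$.

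For $e=0$, the set $F$ is empty. Otherwise, use induction from the leaves. Given the children's labels, the parts of $x_F$ below different children are independent. At a non-coding depth, the law of each part is free of the labels by induction. At a coding depth, at most $\nu$ children have $(\nu+1)^{e-1}$ or more elements of $F$ in their subtrees. By property 2, the labels of these children are jointly uniform whatever the label of $v$. The laws of the other parts are free of the labels by induction. This proves the claim.

Fix the policy's internal randomness. Each possible transcript is an event that involves at most $q<(\nu+1)^h$ coordinates of $z$. Hence $\hat a$ is independent of the root label, and differs from it with probability $1/2$. In that case, the integrand in (4) is at least $\tfrac12-\eta\ge\tfrac14$. Thus $\operatorname{gap}(\pi)\ge\gamma^{\ell h+2}/8$, and the bound $h\le1+\log q/\log(cb)$ completes the proof. ∎

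## B. Proof of Theorem 2

Write $T:=T(B)$. Let $H$ consist of $B$ and the $q$ nodes outside $B$ with the largest weights $w_j$, or all of them if there are fewer than $q$. Let $L:=[n]\setminus H$, which contains only background nodes. Every $j\in L$ has $w_j\le T/q$, so
$$
|H|\le2q,\qquad\sum_{j\in L}w_j^2\le T^2/q. \tag{6}
$$
For $i,j\in L$, set $\mathbf D_{ij}:=(k-1)\mathbf C_{ij}$. The row and column sums of $\mathbf D$ are at most $\alpha$.

**Lemma 2 (Splitting).** *Let $i\in L$ and $\Lambda\subseteq L$, and put $\theta_i(\Lambda):=\sum_{j\in\Lambda}\mathbf D_{ij}$. There are kernels $\mathbb P_i^{\Lambda,0}$ and $\mathbb P_i^{\Lambda,1}$, depending only on $(s_{\mathbb N_i^1},a)$, such that $\mathbb P_i^{\Lambda,0}$ does not depend on $s_\Lambda$ and*
$$
\mathbb P_i=(1-\theta_i(\Lambda))\,\mathbb P_i^{\Lambda,0}+\theta_i(\Lambda)\,\mathbb P_i^{\Lambda,1}.
$$

See Section B.1 for the proof.

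**Surrogate transitions:** For $i\in L$ and $t\ge1$, let the *site* $(i,t)$ point to $(j,t-1)$ with probability $\mathbf D_{ij}$ for each $j\in L$, and nowhere with the remaining probability. All pointers are independent. Set $\Lambda_0:=L$, and let $\Lambda_t$ be the set of $i$ such that $(i,t)$ points into $\Lambda_{t-1}\times\{t-1\}$. A site $(i,t)$ with $i\in\Lambda_t$ is called *live*. Define
$$
\widehat{\mathbb P}_t:=\bigotimes_{i\in H}\mathbb P_i\ \otimes\ \bigotimes_{i\in L}\mathbb P_i^{\Lambda_t,\ \mathbb I[i\in\Lambda_{t+1}]}.
$$

**Surrogate rewards:** Let $r_j:=\delta_j(R)$, $r:=\sum_{j\in L}r_j\le T$, and $\underline R_j(a):=\min_yR_j(y,a)$. For each $t\ge0$, independently of everything else, draw a list $U_t$ of $q$ independent nodes from the distribution $(r_j/r)_{j\in L}$. The list is empty if $r=0$. Define
$$
\widehat R_t(s,a):=\sum_{j\in H}R_j(s_j,a)+\sum_{j\in L}\underline R_j(a)+\frac rq\sum_{j\in U_t}\frac{R_j(s_j,a)-\underline R_j(a)}{r_j}.
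$$

For fixed pointers and lists, this is a time-inhomogeneous MDP with uniformly bounded rewards. Its optimal value functions are the limits of their finite-horizon versions, and satisfy
$$
\widehat Q_t=\widehat R_t+\gamma\widehat{\mathbb P}_t\widehat V_{t+1},\qquad\widehat V_t(s)=\max_a\widehat Q_t(s,a).
$$
Let $\hat a(s)$ maximize $\widehat Q_0(s,\cdot)$, with ties broken in a fixed order.

**Lemma 3 (Accuracy).** *For every state $s$,*
$$
\mathbb E\big[V^*(s)-Q^*(s,\hat a(s))\big]\le\frac{T}{1-\gamma}\sqrt{\frac{\log|\mathcal A|}q}.
$$

**Lemma 4 (Sparsity).** *There is a set $J$, determined by the pointers and lists, such that $\widehat Q_0(s,a)$ depends on $s$ only through $s_J$, and $\mathbb E|J|\le Kq/2$.*

See Sections B.2 and B.3 for the proofs.

**Completing the proof:** By Markov's inequality, the event $|J|\le Kq$ has probability at least $1/2$. At each step, the policy draws a fresh surrogate conditioned on this event, reads $s_J$, and plays $\hat a(s)$. The random variable in Lemma 3 is non-negative, so conditioning at most doubles its expectation. Inequality (2) gives the theorem. ∎

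### B.1. Proof of Lemma 2

Write $\theta=\theta_i(\Lambda)<1$, and fix $a$ and the states outside $\Lambda$. As $s_\Lambda$ varies, the distributions $\mathbb P_i(\cdot\mid s,a)$ stay within total variation distance $\sum_{j\in\Lambda}\mathbf C_{ij}$ of one another. Let $\mu(y):=\min_{s_\Lambda}\mathbb P_i(y\mid s,a)$.

Fix a local state $y_0$, and let $P$ be one of these distributions with $P(y_0)=\mu(y_0)$. Then
$$
1-\sum_y\mu(y)=\sum_{y\ne y_0}\big(P(y)-\mu(y)\big)\le(k-1)\sum_{j\in\Lambda}\mathbf C_{ij}=\theta.
$$
Let $\mathbb P_i^{\Lambda,0}$ be $\mu$ normalized to have mass one. Then $(1-\theta)\mathbb P_i^{\Lambda,0}\le\mu\le\mathbb P_i$. The remainder $\mathbb P_i-(1-\theta)\mathbb P_i^{\Lambda,0}$ is non-negative with mass $\theta$, and normalizing it defines $\mathbb P_i^{\Lambda,1}$. If $\theta=0$, take $\mathbb P_i^{\Lambda,1}=\mathbb P_i$. ∎

### B.2. Proof of Lemma 3

Let $\mathcal F_t$ be generated by $\Lambda_0,\dots,\Lambda_t$ and $U_0,\dots,U_{t-1}$. Both $\widehat{\mathbb P}_t$ and $\widehat R_t$ are $\mathcal F_{t+1}$-measurable. Given $\mathcal F_t$, the indicators $\mathbb I[i\in\Lambda_{t+1}]$ are independent with means $\theta_i(\Lambda_t)$. Lemma 2 therefore gives $\mathbb E[\widehat{\mathbb P}_t\mid\mathcal F_t]=\mathbb P$. By construction, $\mathbb E[\widehat R_t\mid\mathcal F_t]=R$.

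Subtracting the two Bellman equations yields
$$
\widehat Q_t-Q^*=\zeta_t+\gamma\widehat{\mathbb P}_t(\widehat V_{t+1}-V^*),\qquad\zeta_t:=\widehat R_t-R+\gamma(\widehat{\mathbb P}_t-\mathbb P)V^*. \tag{7}
$$
Given $\mathcal F_t$, the variable $\zeta_t(s,a)$ is a centered function of the indicators and of the entries of $U_t$. Changing the $i$-th indicator replaces one factor of a product measure, and so changes $\zeta_t$ by at most $\delta_i(V^*)\le w_i$. Changing one entry of $U_t$ changes it by at most $T/q$. By (3) and (6),
$$
\mathbb E[e^{\lambda\zeta_t(s,a)}\mid\mathcal F_t]\le e^{\lambda^2T^2/(4q)}. \tag{8}
$$

**The surrogate is optimistic on average.** Let $\varphi$ be the essential supremum of $\mathbb E[(Q^*-\widehat Q_t)(s,a)\mid\mathcal F_t]$, taken also over $t,s,a$. It is finite. If $a^*(s)$ is an optimal action, then $(V^*-\widehat V_{t+1})(s)\le(Q^*-\widehat Q_{t+1})(s,a^*(s))$. Conditioning (7) first on $\mathcal F_{t+1}$ and then on $\mathcal F_t$ gives $\varphi\le\gamma\varphi$. Hence $\varphi\le0$.

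**Its optimism is small.** Let $Z_t(s):=\max_a(\widehat Q_t-Q^*)(s,a)$, which is at least $(\widehat V_t-V^*)(s)$. Fix $\lambda>0$. Let $\psi$ be the essential supremum of $\log\mathbb E[e^{\lambda Z_t(s)}\mid\mathcal F_t]$, taken also over $t,s$. It too is finite.

Jensen's inequality, applied to the exponential and then to $x\mapsto x^\gamma$, gives
$$
\mathbb E\Big[e^{\lambda\gamma\widehat{\mathbb P}_t(\widehat V_{t+1}-V^*)(s,a)}\,\Big|\,\mathcal F_{t+1}\Big]\le\sum_{s'}\widehat{\mathbb P}_t(s'\mid s,a)\,\mathbb E\big[e^{\lambda\gamma Z_{t+1}(s')}\mid\mathcal F_{t+1}\big]\le e^{\gamma\psi}.
$$
Bound the maximum over actions in $e^{\lambda Z_t(s)}$ by a sum, and apply (7) and (8). This gives
$$
\psi\le\log|\mathcal A|+\frac{\lambda^2T^2}{4q}+\gamma\psi.
$$
Since $\mathbb EZ_0(s)\le\psi/\lambda$, optimizing over $\lambda$ shows that
$$
\mathbb EZ_0(s)\le\frac T{1-\gamma}\sqrt{\frac{\log|\mathcal A|}q}.
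$$

Finally, the definition of $\hat a(s)$ implies
$$
V^*(s)-Q^*(s,\hat a(s))\le(Q^*-\widehat Q_0)(s,a^*(s))+Z_0(s).
$$
The first term has mean at most $\varphi\le0$, which proves the lemma. ∎

### B.3. Proof of Lemma 4

Call a live site $(j,t)$ a *target* if $j$ is adjacent to $H$ or appears in $U_t$. A *live path* is a sequence of live sites $(j_t,t),(j_{t-1},t-1),\dots,(j_u,u)$ with $j_{v-1}\in\mathbb N^1_{j_v}$ at every step. A single live site counts as a path. Let $J_t$ be the set of $j$ such that some live path from a target ends at $(j,t)$. Set $J:=H\cup J_0$.

**Dependence.** Let $E_t:=\Lambda_t\setminus J_t$. The reward $\widehat R_t$ does not depend on $s_{E_t}$, because the live nodes of $U_t$ are targets. For $i\notin E_{t+1}$, the $i$-th factor of $\widehat{\mathbb P}_t$ does not depend on $s_{E_t}$ either:

- if $i\in H$, its neighbors in $\Lambda_t$ are targets;
- if $i\in L\setminus\Lambda_{t+1}$, the factor does not depend on $s_{\Lambda_t}$;
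- if $i\in J_{t+1}$, then $\mathbb N_i^1\cap\Lambda_t\subseteq J_t$.

Backward induction from any finite horizon, followed by a limit, shows that $\widehat Q_t$ does not depend on $s_{E_t}$. At time zero, $E_0=[n]\setminus J$.

**Size.** For a site $(i,t)$, let $Y(i,t)$ count the nodes $j$ such that a live path runs from $(i,t)$ to $(j,0)$. We claim that
$$
\mathbb EY(i,t)\le\frac{\Pi\,\alpha^t}{1-\alpha}. \tag{9}
$$

Following pointers from a live site leads to a site at time zero. Grouping live sites by this endpoint partitions them into disjoint trees. A live path need not follow pointers, so it may pass from one tree to another.

Given a live path from $(i,t)$ to $(j,0)$, set $x_1:=(i,t)$. Having defined $x_l$, let $y_l$ be the last site of the path in the tree of $x_l$. Stop if $y_l=(j,0)$. Otherwise, let $x_{l+1}$ be the next site on the path. This produces sites $x_1,\dots,x_h$ in distinct trees, at times $t=t_1>\dots>t_h\ge0$. The site $y_l$ is at time $t_{l+1}+1$, where $t_{h+1}:=-1$.

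For each $l$, record the *trunk*, which is the pointer chain from $x_l$ to time zero. Also record the *branch*, which is the possibly empty pointer chain from $y_l$ until it meets the trunk. The full record determines $j$, so $Y(i,t)$ is at most the number of records that occur.

A record prescribes the pointers of distinct sites, so its probability is the product of the corresponding entries of $\mathbf D$. We sum these products with the times $t_1,\dots,t_h$ fixed:

- Given $x_l$, the trunks have total weight at most $\alpha^{t_l}$, by the row-sum bound.
- Given the trunk, a branch of length $v$ must meet it at its unique site at time $t_{l+1}+1-v$. Such branches have total weight at most $\alpha^v$, by the column-sum bound. Summing over $v$ gives at most $1/(1-\alpha)$.
- Given $y_l$, there are at most $\Delta+1$ choices for $x_{l+1}$.

Summing over all subsets $\{t_2,\dots,t_h\}$ of $\{0,\dots,t-1\}$ gives
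$$
\mathbb EY(i,t)\le\frac{\alpha^t}{1-\alpha}\prod_{u=0}^{t-1}\Big(1+\frac{(\Delta+1)\alpha^u}{1-\alpha}\Big),
$$
which proves (9).

At each time, at most $(2\Delta+1)q$ nodes are adjacent to $H$ or listed in $U_t$, and this set is independent of the pointers. Summing (9) over these nodes and over $t\ge0$, we conclude that
$$
\mathbb E|J|\le2q+\frac{(2\Delta+1)\,\Pi\,q}{(1-\alpha)^2}\le\frac{Kq}2.\qquad∎
$$
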